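\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EQ}{\mathrm{EQ}}
\newcommand{\thetabar}{\bar{\theta}}
\newcommand{\qbar}{\bar{q}}

\title{Multi-agent Bayesian Learning with Equilibrium Strategies: Convergence from One Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the model of Wu, Amin, and Ozdaglar (2020), in which a public Bayesian belief about a payoff parameter evolves together with the strategies of players who move toward an equilibrium for that belief. Their main theorem states that the process converges almost surely, that the limit strategy is an equilibrium for the limit belief, and that this belief retains only parameters that are indistinguishable from the truth at the limit strategy. We prove the theorem under its original assumptions in about one page. Convergence and consistency of the belief are read off from the same nonnegative supermartingale, before anything is known about the strategies. The only outside results used are the supermartingale convergence theorem and Fatou's lemma.
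\end{abstract}

{\small\textbf{\textit{Keywords---}} Bayesian learning, Learning in games, Hellinger distance, Supermartingales}

\section{Problem Setup}\label{sec:model}

We work in the model of \citet{WAO20}. A finite set $I$ of players meets in the same game at steps $k=1,2,\dots$. Player $i$ picks $q_i$ from a convex subset $Q_i$ of a Euclidean space, and $Q=\prod_{i\in I}Q_i$. Payoffs are random, and their law involves a parameter $s$ from a finite set $S$: under the profile $q\in Q$, the payoff vector $y$ has density $\phi^s(y|q)$, which is continuous in $q$.\footnote{Throughout, $dy$ may stand for any fixed $\sigma$-finite measure. If the belief is computed from a sufficient statistic of the payoffs, one may take $y$ to be that statistic.} The players do not know the true value $s^*\in S$. For a belief $\theta\in\Delta(S)$, we write $[\theta]=\{s\in S:\theta(s)>0\}$ for its support, and $\EQ(\theta)\subseteq Q$ for the set of Nash equilibria when expected payoffs are computed under $\theta$.

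The state at step $k$ is a pair $(\theta^k,q^k)\in\Delta(S)\times Q$. It is part of the model that $\theta^1$ has full support. Let $\F^k$ be the $\sigma$-field of the history up to and including the choice of $q^k$. Given $\F^k$, the payoff $y^k$ is drawn with density $\phi^{s^*}(\cdot|q^k)$. The state then changes as follows.

\vspace{0.2cm}
\noindent\textbf{Belief update.} The next belief is the posterior:
\begin{equation}\label{eq:belief}\tag{$\theta$-update}
\theta^{k+1}(s)=\frac{\theta^k(s)\,\phi^s(y^k|q^k)}{\sum_{s'\in S}\theta^k(s')\,\phi^{s'}(y^k|q^k)},\qquad s\in S.
\end{equation}
With probability 1 (w.p.~1), $\phi^{s^*}(y^k|q^k)>0$ for all $k$. Hence the update is well defined and $\theta^k(s^*)>0$ for all $k$.

\vspace{0.2cm}
\noindent\textbf{Strategy update.} An equilibrium $g(\theta)\in\EQ(\theta)$ is selected for every belief $\theta$, and player $i$ covers a fraction $a_i^k\in[0,1]$ of the way to the equilibrium for the new belief:
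\begin{equation}\label{eq:strategy}\tag{$q$-update}
q_i^{k+1}=(1-a_i^k)\,q_i^k+a_i^k\,g_i(\theta^{k+1}),\qquad i\in I.
\end{equation}
The stepsizes $a_i^k$ may differ between players and may depend on the history.

\section{Our Contributions and Related Literature}\label{sec:literature}

Our contribution is a short and self-contained proof of Theorem 1 of \citet{WAO20}, the convergence theorem for \eqref{eq:belief} -- \eqref{eq:strategy}.

\textbf{[Convergence]} The original proof has three stages. The first obtains a limit belief from two martingale arguments, one for the ratios $\theta^k(s)/\theta^k(s^*)$ and one for $\log\theta^k(s^*)$. The second unrolls the strategy recursion and estimates three groups of terms. The third and longest shows that the limit belief is consistent, meaning that every parameter in its support yields the true payoff distribution at the limit strategy. That stage has two cases. Under absolute continuity, the log-likelihood increments are coupled to an i.i.d.\ sequence through their quantiles, and the strong law of large numbers is applied. Otherwise, the second Borel--Cantelli lemma is used. The subsequent papers \citep{WAO21,WAO22}, which treat other strategy updates, keep the three stages. We know of no other proof written for this theorem.

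We replace the first and third stages by the factorization
\[
\frac{\theta^k(s)}{\theta^k(s^*)}=(Z_s^k)^2\,e^{-2H_s^k}.
\]
Here $H_s^k$ is the sum, over the profiles played so far, of the squared Hellinger distances between the payoff distributions under $s$ and $s^*$. A one-line computation shows that $Z_s^k$ is a nonnegative supermartingale. Since $Z_s^k$ converges and $H_s^k$ is monotone, the ratio converges. Its limit can be positive only if the distances are summable, and this gives consistency. Thus a single probabilistic limit theorem is applied once, and the rest of the argument concerns one sample path at a time. No coupling, law of large numbers, Borel--Cantelli lemma, or case distinction is needed. The second stage reduces to one scalar inequality.

\textbf{[Comparison with related arguments]} Consistency at the limiting action has long been known for a single decision maker; see \citet{BV79} in adaptive control, and \citet{EK88} and \citet{ABHJ91} in optimal experimentation. A standard route in economics, also taken by \citet{SS00}, first proves that beliefs converge, then shows by a second limiting argument that the limit is invariant under Bayes' rule, and finally determines which beliefs are invariant. The factorization above makes the last two steps unnecessary.

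The supermartingale itself is classical. Comparing the square root of a likelihood ratio with Hellinger distances is the idea of \citet{Kakutani48}; see \citet[Sec.~14.12]{Williams91} for its martingale form. \citet{KLS77} extended Kakutani's criterion to dependent observations. Our summability statement corresponds to the easy direction of their criterion, and we prove it directly. The one-step identity behind \eqref{eq:super} below appears in the work of \citet[Sec.~5]{Walker04} on posterior consistency. Exponential inequalities of the same kind are used for likelihood-based estimation by \citet{Zhang06} and, with adaptively collected data, by \citet{AKKS20}. Powers of belief ratios serve as supermartingales in \citet{FII23}. What we add is the observation that this one process does all the probabilistic work in the theorem.

\textbf{[Extensions]} Our argument for the beliefs does not use \eqref{eq:strategy}, so it also covers best-response updates. With other exponents in place of the square root, it shows that an excluded parameter loses its weight at least as fast as the Kullback--Leibler rate. Neither extension is needed for the main theorem.

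Sec.~\ref{subsec:convergence} contains the complete proof. Sec.~\ref{subsec:rate} discusses rates, and Sec.~\ref{sec:br} treats best-response updates.

\section{Learning with Equilibrium Strategies}\label{sec:eq}

\subsection{Convergence}\label{subsec:convergence}

The theorem is stated with the Kullback--Leibler (KL) divergence and proved with the Hellinger distance.

\begin{definition}[Payoff-equivalent parameters]\label{def:equiv}
For $s\in S$ and $q\in Q$, let
\[
D_s(q)=\int\phi^{s^*}(y|q)\log\frac{\phi^{s^*}(y|q)}{\phi^s(y|q)}\,dy,
\]
with $D_s(q)=\infty$ unless $\phi^{s^*}(\cdot|q)\ll\phi^s(\cdot|q)$. The parameters that are payoff-equivalent to $s^*$ at $q$ form the set $S^*(q)=\{s\in S:D_s(q)=0\}$.
\end{definition}

\begin{definition}[Squared Hellinger distance]\label{def:hellinger}
For $s\in S$ and $q\in Q$, let
\begin{equation}\label{eq:h}
h_s(q)=\frac12\int\Big(\sqrt{\phi^s(y|q)}-\sqrt{\phi^{s^*}(y|q)}\Big)^2dy
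=1-\int\sqrt{\phi^s(y|q)\,\phi^{s^*}(y|q)}\,dy .
\end{equation}
\end{definition}

The two expressions in \eqref{eq:h} agree because both densities integrate to 1. If $h_s(q)=0$, then the densities coincide almost everywhere, and so $s\in S^*(q)$.

The assumptions are those of \citet{WAO20}:

\emph{\textbf{(A1)} The selection $g:\Delta(S)\to Q$ is continuous.}

\emph{\textbf{(A2)} $\prod_{k=m}^{\infty}(1-a_i^k)=0$ for every $i\in I$ and every $m\geq1$.}

\begin{theorem}[{\citealp[Theorem 1]{WAO20}}]\label{thm:main}
Assume \textbf{(A1)} -- \textbf{(A2)}, and start \eqref{eq:belief} -- \eqref{eq:strategy} from any initial state of the model. Then, w.p.~1, $(\theta^k,q^k)$ converges to a point $(\thetabar,\qbar)\in\Delta(S)\times Q$ such that
\[
[\thetabar]\subseteq S^*(\qbar)\qquad\text{and}\qquad \qbar=g(\thetabar)\in\EQ(\thetabar).
\]
\end{theorem}

The proof has one lemma for the beliefs and one for the strategies. We use two textbook facts \citep{Williams91}: a nonnegative supermartingale converges w.p.~1 to a finite limit (Doob), and $\int\liminf_n f_n\leq\liminf_n\int f_n$ for measurable $f_n\geq0$ (Fatou).

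\begin{lemma}\label{lem:belief}
Let each $q^k$ be any $\F^k$-measurable profile in $Q$, and let the beliefs follow \eqref{eq:belief}. Then, w.p.~1, $\theta^k$ converges to some $\thetabar\in\Delta(S)$, and $[\thetabar]\subseteq S^*(q)$ for every limit point $q\in Q$ of $(q^k)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:belief}}]
For $s\in S$, set
\[
r_s^k=\frac{\theta^k(s)}{\theta^k(s^*)},\qquad
H_s^k=\sum_{j<k}h_s(q^j),\qquad
Z_s^k=\sqrt{r_s^k}\;e^{H_s^k}.
\]
By \eqref{eq:belief}, $r_s^{k+1}=r_s^k\,\phi^s(y^k|q^k)/\phi^{s^*}(y^k|q^k)$. Integrating over $y^k$ against its conditional density $\phi^{s^*}(\cdot|q^k)$, and using \eqref{eq:h} and $1-x\leq e^{-x}$, we get
\begin{equation}\label{eq:super}
\E\big[Z_s^{k+1}\,\big|\,\F^k\big]=Z_s^k\,e^{h_s(q^k)}\big(1-h_s(q^k)\big)\leq Z_s^k .
\end{equation}
By Doob's theorem, w.p.~1 the sequence $Z_s^k$ has a finite limit for every $s\in S$. Fix a sample path on which this holds.

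Since $H_s^k$ is nondecreasing, $r_s^k=(Z_s^k)^2e^{-2H_s^k}$ has a finite limit $\bar r_s$, and $\bar r_s=0$ if $H_s^k\to\infty$. As $\bar r_{s^*}=1$,
\[
\theta^k(s)=\frac{r_s^k}{\sum_{s'}r_{s'}^k}\;\longrightarrow\;\frac{\bar r_s}{\sum_{s'}\bar r_{s'}}=:\thetabar(s).
\]
Now let $s\in[\thetabar]$. Then $\bar r_s>0$, so $H_s^k$ stays bounded and $h_s(q^k)\to0$. If $q^{k_n}\to q\in Q$, then continuity of the densities and Fatou's lemma, applied to the first integral in \eqref{eq:h}, give $h_s(q)\leq\liminf_n h_s(q^{k_n})=0$. Hence $s\in S^*(q)$.
\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{lem:strategy}
Assume \textbf{(A1)} -- \textbf{(A2)}. If $\theta^k\to\thetabar$ and the strategies follow \eqref{eq:strategy}, then $q^k\to g(\thetabar)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:strategy}}]
Fix $i\in I$ and $\epsilon>0$, and let $x^k=\|q_i^k-g_i(\thetabar)\|$. By \textbf{(A1)}, there is $m$ such that $\|g_i(\theta^{k+1})-g_i(\thetabar)\|\leq\epsilon$ for all $k\geq m$. For such $k$, the triangle inequality gives $x^{k+1}\leq(1-a_i^k)x^k+a_i^k\epsilon$. Subtracting $\epsilon$ and iterating,
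\[
x^{k+1}-\epsilon\;\leq\;(1-a_i^k)(x^k-\epsilon)\;\leq\;\cdots\;\leq\;(x^m-\epsilon)\prod_{j=m}^{k}(1-a_i^j).
\]
The right side tends to $0$ by \textbf{(A2)}. Thus $\limsup_k x^k\leq\epsilon$, and $\epsilon$ was arbitrary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Take a sample path on which the conclusion of Lemma \ref{lem:belief} holds. On it, $\theta^k\to\thetabar$, so $q^k\to\qbar:=g(\thetabar)\in\EQ(\thetabar)\subseteq Q$ by Lemma \ref{lem:strategy}. Since $\qbar$ is a limit point of $(q^k)$, we have $[\thetabar]\subseteq S^*(\qbar)$.
\end{proof}

The limit $\qbar$ is random and depends on the whole sequence of payoffs. This causes no difficulty, because the null set in Lemma \ref{lem:belief} is discarded before any limit point is considered. The proof also requires neither compactness of $Q$, nor common supports for the densities, nor moments of the log-likelihood ratios.

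\subsection{Rate of Convergence}\label{subsec:rate}

On the way to Theorem \ref{thm:main}, \citet[Lemma 3]{WAO20} make two further assertions about each $s\notin S^*(\qbar)$. If $\phi^{s^*}(\cdot|\qbar)\ll\phi^s(\cdot|\qbar)$, they assert that $\frac1k\log\theta^k(s)\to-D_s(\qbar)$. If not, they assert that $\theta^k(s)$ reaches $0$ in finitely many steps. Neither assertion is part of that theorem, and the next example shows that both can fail under its assumptions.

\begin{example}[Vanishing mixture weights]\label{ex:rate}
Take one player, $Q=[0,1]$, and $S=\{s^*,s_1,s_2\}$. With $U_c$ the uniform density on $[-c,c]$, let
\[
\phi^{s^*}(\cdot|q)=(1-q)U_2+qU_4,\qquad
\phi^{s_1}(\cdot|q)=U_3,\qquad
\phi^{s_2}(\cdot|q)=(1-q)U_1+qU_4 .
\]
All expected payoffs are zero, so $g\equiv0$ satisfies \textbf{(A1)}. The stepsizes $a^k=1/(k+1)$ satisfy \textbf{(A2)}. Starting from $q^1=1$, we get $q^k=1/k$ and $\qbar=0$, and the payoffs are independent.

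For $s_1$, absolute continuity holds at $\qbar$ and $D_{s_1}(\qbar)=\log(3/2)$. However, $\Pr(|y^k|>3)=1/(4k)$ and $\prod_k(1-1/(4k))=0$. So, w.p.~1, some payoff falls outside $[-3,3]$, after which $\frac1k\log\theta^k(s_1)=-\infty$. For $s_2$, absolute continuity fails at $\qbar$. However, $\phi^{s_2}(\cdot|q^k)>0$ on $[-4,4]$, so w.p.~1 we have $\theta^k(s_2)>0$ for all $k$.
\end{example}

The KL-divergence always gives a one-sided bound, and a moment condition makes the bound exact. Write $R_s=\phi^s(y|q)/\phi^{s^*}(y|q)$, and let $\E_q$ denote expectation over $y$ with density $\phi^{s^*}(\cdot|q)$.

\begin{proposition}\label{prop:rate}
In the setting of Theorem \ref{thm:main}, every $s\in S$ satisfies
\begin{equation}\label{eq:rate}
\limsup_{k\to\infty}\frac1k\log\theta^k(s)\leq-D_s(\qbar)\qquad\text{w.p.~1}.
\end{equation}
Suppose also that $q\mapsto\E_q[R_s^{\lambda}]$ is finite and continuous on $Q$ for all $\lambda<0$ close enough to $0$. Then $\frac1k\log\theta^k(s)\to-D_s(\qbar)$ w.p.~1.
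\end{proposition}

The extra condition holds, for instance, for Gaussian observations whose means are continuous in $q$ and whose covariance matrices are nonsingular and do not depend on $q$. The proof, in Appendix \ref{apx:proof}, repeats \eqref{eq:super} with an exponent $\lambda$ in place of $1/2$.

\section{Learning with Best-response Strategies}\label{sec:br}

\citet{WAO20} also consider the update in which $g_i(\theta^{k+1})$ in \eqref{eq:strategy} is replaced by a best response to $q_{-i}^k$ under $\theta^{k+1}$. The strategies may then have many limit points, and their Lemma 10 addresses consistency by a further argument that splits $(q^k)$ into convergent subsequences. Our Lemma \ref{lem:belief} allows arbitrary adapted strategies, so it already contains this case.

\begin{corollary}\label{cor:br}
Under best-response updates, with any stepsizes and any measurable choice of best responses, w.p.~1 the beliefs converge to some $\thetabar$, and $[\thetabar]\subseteq S^*(q)$ for every limit point $q\in Q$ of the strategies.
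\end{corollary}

These are the assertions about beliefs in their Theorem 3. The remaining assertion of that theorem, that the strategies approach $\EQ(\thetabar)$, is a question of stochastic approximation which we do not treat.

\section{Concluding Remarks}

We proved the convergence theorem of \citet{WAO20} from the inequality \eqref{eq:super} and an elementary estimate for the strategy recursion. The proof also gives slightly more than the theorem: a parameter $s$ keeps positive weight in the limit only if $\sum_k h_s(q^k)<\infty$. A parameter that is payoff-equivalent at $\qbar$ is therefore still eliminated if the strategies approach $\qbar$ so slowly that this series diverges. It would be interesting to determine for which games and stepsizes this effect rules out convergence to fixed points with incomplete information.

\appendix
\section{Supplementary Proofs}\label{apx:proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:rate}}]
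The proof of Lemma \ref{lem:belief} gives $\thetabar(s^*)=1/\sum_{s'}\bar r_{s'}>0$, so we may replace $\theta^k(s)$ by $r_s^k$ in both claims. For $\lambda<1$ with $\lambda\neq0$, define
\[
d_\lambda(q)=\E_q\!\left[\frac{1-R_s^\lambda}{\lambda}\right],
\]
where $0^\lambda=\infty$ if $\lambda<0$. The integrand is nonincreasing in $\lambda$, is at least the integrable function $1-R_s$, and tends to $-\log R_s$ as $\lambda\to0$. By monotone convergence, $d_\lambda(q)\to D_s(q)$ for every $q$ as $\lambda\downarrow0$. Under the extra condition, dominated convergence gives the same limit as $\lambda\uparrow0$. For $\lambda\in(0,1)$, omitting the arguments $(y|q)$,
\[
\lambda\, d_\lambda(q)=\int\Big(\lambda\phi^s+(1-\lambda)\phi^{s^*}-(\phi^s)^\lambda(\phi^{s^*})^{1-\lambda}\Big)\,dy .
\]
This integrand is nonnegative by the weighted inequality of arithmetic and geometric means. Hence $0\leq d_\lambda\leq1/\lambda$, and $d_\lambda$ is lower semicontinuous by Fatou's lemma.

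Let $\lambda$ be such that $d_\lambda$ is finite on $Q$. If $\lambda<0$, this forces $r_s^k>0$ for all $k$ w.p.~1. Since $\E_q[R_s^\lambda]=1-\lambda d_\lambda(q)\leq e^{-\lambda d_\lambda(q)}$, the process
\[
(r_s^k)^\lambda\exp\Big(\lambda\sum_{j<k}d_\lambda(q^j)\Big)
\]
is a nonnegative supermartingale, exactly as in \eqref{eq:super}. Its paths are therefore bounded w.p.~1. Taking logarithms, there is a finite random variable $C_\lambda$ such that
\begin{equation}\label{eq:bound}
\lambda\Big(\log r_s^k+\sum_{j<k}d_\lambda(q^j)\Big)\leq C_\lambda\qquad\text{for all }k .
\end{equation}

For $\lambda\in(0,1)$, divide \eqref{eq:bound} by $\lambda k$. Since $q^k\to\qbar$ and $d_\lambda$ is lower semicontinuous, we obtain $\limsup_k\frac1k\log r_s^k\leq-d_\lambda(\qbar)$ w.p.~1. Taking $\lambda=1/n$ and $n\to\infty$ proves \eqref{eq:rate}.

Under the extra condition, $d_\lambda$ is finite and continuous for $\lambda=-1/n$ with $n$ large. Dividing \eqref{eq:bound} by $\lambda k$ now reverses the inequality and gives $\liminf_k\frac1k\log r_s^k\geq-d_\lambda(\qbar)$ w.p.~1. Letting $n\to\infty$ yields the matching lower bound.
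\end{proof}

\end{document}
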